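# Secret-Key Agreement over On–Off Fading Channels: What to Send When the Receiver Is Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret-key agreement, without public discussion, over a Gaussian wiretap channel with equal noise levels and average power $P$. In each block of $d$ real symbols, the legitimate link is on with probability $p$ and the eavesdropper's link is on, independently, with probability $\eta$. Only the legitimate terminals know the state of their link. Silence during outages reveals this state, so it can pay to send decoys. We give an explicit upper bound that is within $O(1/P)$ of the capacity. It is exponentially tight when $p$ exceeds an explicit critical value $p_c$, which is zero for $d\le 2/(1-\eta)$. As $P\to\infty$, the rescaled optimal inputs converge to laws built from the Bose–Einstein occupation function, and the limiting decoy has an atom at the origin exactly when $p<p_c$. For $d=1$, in contrast, every optimal input at every finite $P$ is discrete in both states. Finally, the high-SNR value of keeping the state private is unchanged by additional log-integrable fading known only at the respective receivers.

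## I. Introduction

Two terminals can distill a secret key from shared randomness that an eavesdropper observes imperfectly [3], [4]. On a reciprocal wireless link, the fading state is such a source. The state also drives power control, and the two uses conflict, because power that follows the state discloses it. Khisti, Diggavi and Wornell [1], [2] identified this conflict and illustrated it on an on–off fading channel. They took Gaussian inputs and optimized the two variances numerically. Above about $-2.5$ dB, their solution spends some power while the receiver's link is off.

In the present work we call such a signal a *decoy* and ask what its distribution should be. The receivers are coherent, the noise is Gaussian and only the average power is limited, so Gaussian inputs might be expected to be optimal. On the scalar channel of [1] they never are: both the decoy and the information-bearing signal must be discrete. At high SNR we solve the problem explicitly for every block length. The sender should draw its power level at random from a harmonic ladder. On long blocks with sufficiently frequent outages, it should leave a positive fraction of the outages without a decoy.

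Later work on wiretap channels with state has produced general single-letter bounds and capacity expressions [5]–[7]. Keys from reciprocal fading with public discussion are studied in [8]. State masking was introduced by Merhav and Shamai [9], who found Gaussian inputs optimal for additive Gaussian interference. Closer in spirit to our decoys are randomized transmit powers in covert communication [10] and the finite sets of cover sequences for idle blocks designed in [11]. Those two works are concerned with detection of activity. To our knowledge, the Gaussian rate of [1] has remained the best explicit key rate for the on–off channel, and the optimal input has not been studied.

Our discreteness proof starts from the Kuhn–Tucker and analyticity method of Smith [12], in the average-power form used by Abou-Faycal, Trott and Shamai [13] for noncoherent fading. Here there are two coupled distributions, and we finish the argument by counting multiplicities of complex zeros. The saturation that produces the atom at the origin is the one familiar from the ideal Bose gas [14].

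## II. Problem Statement

### A. Channel Model

In each block the sender chooses $X\in\mathbb R^d$. The receiver and the eavesdropper observe
$$Y=SX+N_r,\qquad Z=(B,\;BX+N_e). \tag{1}$$
Here $S\sim\mathrm{Bernoulli}(p)$ and $B\sim\mathrm{Bernoulli}(\eta)$, with $0<p,\eta<1$, and $N_r,N_e\sim\mathcal N(0,I_d)$. These variables are mutually independent and i.i.d. across blocks. Both legitimate terminals know $S^n$. The example in [1, Sec. III-D] has $d=1$ and $p=\eta=1/2$.

We write $\bar p=1-p$, $\bar\eta=1-\eta$ and $\gamma=\eta/\bar\eta$. An *input* is a pair $\mu=(\mu_0,\mu_1)$, where $\mu_s$ is the law of $X$ given $S=s$. It is *admissible* if $E|X|^2\le dP$, where $P>0$. The symbol $N$ denotes an independent standard Gaussian vector. Rates are in nats per block unless stated otherwise.

### B. Secret-Key Capacity

From $S^n$ and private randomness, the sender produces $X^n$ with $\sum_iE|X_i|^2\le ndP$, together with a key $K$ taking at most $e^{O(n)}$ values. The receiver computes $\hat K$ from $(S^n,Y^n)$. A rate $R$ is achievable if
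$$\Pr(K\ne\hat K)\to0,\qquad \tfrac1nI(K;Z^n)\to0,\qquad \liminf\tfrac1nH(K)\ge R.$$
The capacity $C(P)$ is the supremum of achievable rates. We write $C_{\rm pub}(P)$ for the capacity when the eavesdropper is also given $S^n$.

We use the direct part of [1, Thm. 3]. It states that, for an admissible input and any $U\to(X,S)\to(Y,Z)$, the rate
$$I(U;Y|S)-I(U;Z|S)+H(S|Z) \tag{2}$$
is achievable, even with causal state knowledge. As in [1], we apply it to Gaussian channels through the usual quantization. We prove the converse that we need directly.

### C. Extended Model

For Theorem 4 we allow additional fading:
$$Y=(A,\;SAX+N_r),\qquad Z=(B,\;BX+N_e). \tag{3}$$
The real gains $A$ and $B$ are independent of each other and of the state and noises. They are i.i.d. across blocks and unknown to the sender. We assume that $A\neq0$ almost surely and that $\Pr(B\ne0)=\eta$. We also assume that $\log|A|$ is integrable and that $\log|B|$ is integrable on $\{B\ne0\}$.

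## III. Main Results

Proposition 1 and Theorems 1–3 concern the channel (1).

### A. Capacity Bounds

For a random vector $T$ jointly distributed with $S$, let
$$\Phi(S,T)=p\bar\eta\Big[h(T|S=1)-\frac d2\log 2\pi e\Big]+\bar\eta H(S)+\eta H(S|T). \tag{4}$$

**Proposition 1.** *The capacity is*
$$C(P)=\sup_{\mu\ \rm admissible}R(\mu),\qquad R(\mu)=\Phi(S,X+N). \tag{5}$$

For Gaussian inputs, $R(\mu)$ is the rate evaluated in [1]. Our subject is the maximization over all inputs. Define
$$c_k=\binom{\gamma+k-1}{k}\Big(1+\frac k\gamma\Big)^{-d/2},\qquad L(a)=\sum_{k\ge0}c_ke^{-ka}, \tag{6}$$
$$\Gamma=\bar\eta H(S)+\min_{a\ge0}\big\{p\bar\eta\log L(a)+\eta\bar p\,a\big\}, \tag{7}$$
and $\Lambda(Q)=\frac{p\bar\eta d}{2}\log\frac Qp$. Set $p_c=0$ if $d\le2/\bar\eta$, and otherwise
$$p_c=\frac{\sum_k c_k}{\sum_k(1+k/\gamma)c_k}. \tag{8}$$
Section IV-B shows that the minimizer $\alpha$ in (7) is unique, and that $\alpha>0$ exactly when $p>p_c$.

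**Theorem 1.** *For every $P>0$,*
$$\Lambda(P)+\Gamma\le C(P)\le R^+(P):=\Lambda(P+1)+\Gamma. \tag{9}$$
*If $p>p_c$, which always holds for $d\le2$, then as $P\to\infty$,*
$$R^+(P)-C(P)\le e^{-(\alpha\gamma/p-o(1))P}. \tag{10}$$

The upper bound lets the sender choose the law of $X+N$ freely. The best choice is a mixture of Gaussians. It differs from a realizable output only in the components narrower than the noise, and these have exponentially small weight when $\alpha>0$.

### B. The Optimal Decoy at High SNR

For $Q>0$, put
$$w_k=\frac{c_ke^{-k\alpha}}{L(\alpha)},\qquad v_k=\frac{Q/p}{1+k/\gamma}.$$
Let $\sigma=1-p/p_c$ if $p<p_c$, and $\sigma=0$ otherwise. Define $(S,X_Q^\star)$ as the following mixture over $k\ge0$.

- With probability $pw_k$, the link is on and $X^\star_Q\sim\mathcal N(0,v_kI)$.
- With probability $pw_kk/\gamma$, the link is off and $X^\star_Q\sim\mathcal N(0,v_kI)$.
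- With probability $\sigma$, the link is off and $X_Q^\star=0$.

Thus the highest power level never carries a decoy, and the odds of a decoy grow linearly down the ladder. The on-state density is proportional to $\omega^\gamma$ and the continuous part of the decoy is proportional to $\omega^{\gamma+1}$, where
$$\omega(x)=\frac1{e^{\alpha+\beta|x|^2}-1},\qquad \beta=\frac p{2\gamma Q}, \tag{11}$$
is the Bose–Einstein occupation function.

**Theorem 2.** *Let $P\to\infty$, and take any admissible inputs with $C(P)-R(\mu)\to0$. Then $(S,X/\sqrt P)$ converges in distribution to $(S,X_1^\star)$. In particular, the limiting decoy has an atom at the origin if and only if $d>2/\bar\eta$ and $p<p_c$.*

The ladder can usefully hold only a limited number of decoys per information block. When outages are more frequent than this, the excess condenses at the origin.

### C. The Optimal Inputs at Finite SNR

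**Theorem 3.** *Let $d=1$. For every $P>0$ the supremum in (5) is attained, and every maximizer has the following properties.*

*(a) The supports of $\mu_0$ and $\mu_1$ have finitely many points in each bounded interval.*

*(b) The support of $\mu_1$ is infinite. So is that of $\mu_0$ if $P>p/\gamma$.*

*(c) If $\eta\le1/2$ and $P$ is sufficiently small, then $\mu_0$ is the point mass at zero.*

Hence the smooth scalar laws of Theorem 2 are limits of optimal constellations, but are not themselves optimal at any finite power.

### D. General Fading

**Theorem 4.** *For every channel (3) satisfying the assumptions of Section II-C,*
$$\lim_{P\to\infty}\,[C(P)-C_{\rm pub}(P)]=\Gamma.$$

The channel (3) need not be degraded, and we evaluate neither capacity. Their difference can be found because the problem separates into two scales. The fading laws govern the input at the scale of the noise, while masking the state governs it at the scale $\sqrt P$.

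### E. Numerical Examples

For the channel of [1], (7) gives $e^{-\alpha}\approx0.602$ and $\Gamma\approx0.910$ bit, so
$$R^+(P)\approx\tfrac18\log_2(1+P)+1.035\ \text{bits}.$$
At the SNR of 17 dB used there, the capacity is about $1.745$ bits, and the bound (15) below puts it within $10^{-20}$ bit of $R^+$. Constant-power Gaussian signalling achieves $\frac18\log_2(1+P)+1$ bits, so no strategy improves on it by more than $0.036$ bit at any SNR. The optimal decoy has infinitely many levels as soon as $P>1/2$, which is about $-3$ dB.

For $\eta=1/2$, condensation requires $d\ge5$, and then $p_c=\zeta(d/2)/\zeta(d/2-1)$. This is about $0.514$ for $d=5$ and $0.731$ for $d=6$.

On long blocks, Gaussian inputs can forfeit the entire value of the private state. Let $p=1/2$, $\eta=1-4/d$ and $d\to\infty$. Consider white Gaussian inputs, and let $r$ be the ratio of the off-state to the on-state variance of $X+N$. Then
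$$R(\mu)-\Lambda(P+1)\le-\log(1+r)+\bar\eta\log2+\eta H(S|X+N).$$
For $r\le1-\epsilon$, an energy test drives the last term to zero uniformly. For $r>1-\epsilon$, the right side is at most $\log\frac2{2-\epsilon}$. The high-SNR advantage of these inputs over $C_{\rm pub}=\Lambda(P+p)$ therefore vanishes as $d\to\infty$.

Now imitate a Gaussian on-state signal in a random quarter of the outages, and stay silent in the rest. Lemma 2 below, applied to this law, gives
$$\liminf_{d\to\infty}\Gamma\ \ge\ \tfrac58H_2(\tfrac15)-\log_2\tfrac54\ >\ 0.129\ \text{bit},$$
where $H_2$ is the binary entropy in bits.

## IV. Capacity Bounds and the Limiting Input

### A. Proof of Proposition 1

Let $Y^\circ$ denote the receiver's observation when $S=1$. For a law $\nu$ of finite power, define
$$F(\nu)=\sup\,[I(U;Y^\circ|V)-I(U;Z|V)],$$
where the supremum is over $(U,V)\to X\to(Y^\circ,Z)$ with $X\sim\nu$. This function is concave, since a mixing index can be included in $V$.

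**Lemma 1.** *For the channel (3), with suprema over admissible inputs,*
$$C(P)\le\sup\,[pF(\mu_1)+H(S|Z)],\qquad C_{\rm pub}(P)\le\sup\,pF(\mu_1). \tag{12}$$

*Proof.* Fano's inequality and the secrecy condition give
$$\begin{aligned}H(K)-o(n)&\le I(K;Y^n,S^n)-I(K;Z^n)\\&=I(K;Y^n|S^n)-I(K;Z^n|S^n)+I(K;S^n|Z^n).\end{aligned}$$
Let $\mu$ be the time-averaged input. The last term is at most $\sum_iH(S_i|Z_i)\le nH(S|Z)$, and it is absent when the state is public.

Condition on $S^n=s^n$. The receiver's outputs in off blocks are independent of everything else, and discarding the eavesdropper's outputs in those blocks can only increase the first difference. By the Csiszár sum identity [15], what remains equals
$$\sum_{i:s_i=1}\big[I(K;Y_i|V_i,s^n)-I(K;Z_i|V_i,s^n)\big].$$
Here $V_i$ consists of the earlier $Y_j$ and the later $Z_j$ in on blocks. Each term is at most $F$ evaluated at the law of $X_i$ given $s^n$. Averaging and concavity bound the total by $npF(\mu_1)$. ∎

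In the channel (1), $Z$ is statistically equivalent to $X+N$ erased with probability $\bar\eta$. Hence
$$F(\mu_1)=\bar\eta I(X;X+N|S=1),\qquad H(S|Z)=\bar\eta H(S)+\eta H(S|X+N).$$
This proves the converse in (5). For achievability, use (2) with $U=X$ when $S=1$ and $U$ constant when $S=0$. ∎

The function $R$ is concave and nonnegative, and therefore so is $C$.

### B. A Maximum-Entropy Identity

We first check the construction of Section III-B. The function minimized in (7) is lower semicontinuous, is strictly convex where finite, and tends to infinity with $a$. For $a>0$ its derivative is $\eta[\bar p-p\,m(a)/\gamma]$, where
$$m(a)=\frac{1}{L(a)}\sum_kkc_ke^{-ka}.$$
Since $c_k\asymp k^{\gamma-1-d/2}$, the limit $m(0+)$ is finite exactly when $d>2(1+\gamma)=2/\bar\eta$. In that case $1+m(0)/\gamma=1/p_c$.

It follows that $\alpha$ is unique and is positive exactly when $p>p_c$. In all cases $p\,m(\alpha)/\gamma+\sigma=\bar p$. The mixture $(S,X_Q^\star)$ therefore has the correct state law, and its power per dimension is $\sum_kpw_k(1+k/\gamma)v_k=Q$.

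Put $\rho(t)=e^{-\alpha-\beta|t|^2}$, so that $\omega=\rho/(1-\rho)$. By the series $\sum_k\binom{\gamma+k-1}k\rho^k=(1-\rho)^{-\gamma}$, the on-state density of $X^\star_Q$ is
$$g(t)=\frac{e^{\gamma\alpha}}{L(\alpha)(2\pi Q/p)^{d/2}}\;\omega(t)^\gamma. \tag{13}$$
Differentiating the series shows that the continuous off-state components contribute the density $pg\omega$. Consequently
$$\Pr(S=0|X_Q^\star=t)=\rho(t).$$
This also holds at the atom, when there is one, because then $\alpha=0$ and $\rho(0)=1$.

**Lemma 2.** *Let $E|T|^2<\infty$, and suppose that the density $q$ of $T$ given $S=1$ is bounded or equals $g$. Put $D_1=D(q\|g)$. Let $D_2$ be the expected binary divergence of $\Pr(S=0|T)$ from $\rho(T)$. Then*
$$\Phi(S,T)=\Lambda(Q)+\Gamma-p\bar\eta D_1-\eta D_2+\eta\beta\,(E|T|^2-dQ). \tag{14}$$
*In particular, $\Phi(S,T)\le\Lambda(Q)+\Gamma$ when $E|T|^2\le dQ$, with equality for $T=X_Q^\star$.*

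*Proof.* Write $E_s$ for expectation given $S=s$. Then
$$\begin{aligned}h(T|S=1)&=-E_1\log g(T)-D_1,\\ H(S|T)&=-pE_1\log(1-\rho(T))-\bar pE_0\log\rho(T)-D_2.\end{aligned}$$
All terms are finite. Indeed, the only possible singularity is logarithmic, at $t=0$ when $\alpha=0$. In that case $g(t)=O(|t|^{-2\gamma})$ and $d>2\gamma+2$.

Substitute these expressions and (13) into (4). Because $\bar\eta\gamma=\eta$, the terms in $\log(1-\rho)$ cancel. The terms in $\log\rho$ add up to $\eta(\alpha+\beta E|T|^2)$. Using $\eta\beta Q=p\bar\eta/2$ gives (14). ∎

### C. Proof of Theorem 1

For the upper bound in (9), apply Lemma 2 to $T=X+N$ with $Q=P+1$. For the lower bound, send $X_P^\star$. Adding independent noise decreases neither $h(T|S=1)$ nor $H(S|T)$, so the rate is at least $\Phi(S,X_P^\star)=\Lambda(P)+\Gamma$.

Now let $p>p_c$, so that $\alpha>0$ and $\sigma=0$. Take $Q=P+1$. Draw the state and the level $k$ as for $X^\star_Q$, but transmit with variance $(v_k-1)^+$. Define
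$$\tau=\sum_{k:\,v_k<1}\frac{pw_k(1+k/\gamma)}{v_k}.$$
The input power per dimension lies in $[P,P+\tau]$.

Given the level, $X+N$ has the same law as $X_Q^\star$ unless $v_k<1$. When $v_k<1$, we have $D(\mathcal N(0,I)\|\mathcal N(0,v_kI))\le d/(2v_k)$. By data processing, the divergence of the law of $(S,X+N)$ from that of $(S,X_Q^\star)$ is at most $d\tau/2$. By the chain rule, this divergence bounds both $pD_1$ and $D_2$.

Thus (14) gives $R(\mu)\ge R^+(P)-d\tau/2$. To meet the power constraint, use this input with probability $P/(P+\tau)$ and send zero otherwise. Concavity and nonnegativity of $R$ give
$$R^+(P)-C(P)\le\tau\Big(\frac d2+\frac{R^+(P)}P\Big). \tag{15}$$
The sum defining $\tau$ runs over $k>\gamma(Q/p-1)$, and its terms are at most $e^{-k\alpha}$ times a fixed polynomial in $k$. This proves (10). ∎

### D. Proof of Theorem 2

By (9), $R^+(P)-R(\mu)\to0$. Lemma 2, with $T=X+N$ and $Q=P+1$, then gives $D_1,D_2\to0$. Divide $T$ by $\sqrt{P+1}$. The divergences are unchanged, and $g,\rho,\omega$ become the fixed functions corresponding to $Q=1$.

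Let $f_s$ be the joint density of the rescaled vector and the event $S=s$. Pinsker's inequality gives
$$\|f_1-pg\|_1\to0,\qquad \|(1-\rho)f_0-\rho f_1\|_1\to0.$$
Outside any ball centred at the origin, $1-\rho$ is bounded away from zero, so $f_0\to pg\omega$ in $L^1$ there. Since $\int f_0=\bar p$ and $\int pg\omega=\bar p-\sigma$, the remaining mass $\sigma$ converges to the origin. Finally, $N/\sqrt P\to0$ in probability, so the rescaled input has the same limit. ∎

## V. Optimal Inputs at Finite SNR

This section proves Theorem 3. Throughout, $d=1$ and $\phi$ is the standard Gaussian density.

### A. Optimality Conditions

The admissible inputs form a weakly compact set. With $W=X+N$, the entropy $h(W|S=1)$ equals $E_1|W|+\log2$ minus a divergence from the Laplace law. On the admissible set $E_1|W|$ is weakly continuous, and divergences are lower semicontinuous. Since also $H(S|W)=H(S)-I(S;W)$, the function $R$ is upper semicontinuous. A maximizer $\mu$ therefore exists.

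Let $\lambda$ be a supergradient of $C$ at $P$. It is positive, because $C$ is concave and unbounded above. Hence $\mu$ has power exactly $P$ and maximizes $R-\lambda EX^2$ over all inputs of finite power.

Replace $X$ by $\sqrt t\,X$ with $t<1$. This does not decrease $H(S|W)$, so
$$\lambda P(1-t)\le p\bar\eta\,\big[I(X;X+N|S=1)-I(X;\sqrt tX+N|S=1)\big].$$
The derivative of $I(X;\sqrt tX+N)$ in $t$ is half the minimum mean-square error [16]. Bound this error by that of the linear estimator, use $E_1X^2\le P/p$, and let $t\uparrow1$. We obtain
$$0<2\lambda\le\frac{\bar\eta\,p}{p+P}<\bar\eta. \tag{16}$$

Let $f_s=\Pr(S=s)\,\mu_s*\phi$ and $f=f_0+f_1$. Up to a constant,
$$R(\mu)=\int\big(\eta f\log f-\eta f_0\log f_0-f_1\log f_1\big).$$
Define
$$\begin{aligned}i_0(x)&=\eta E\big[(\log f-\log f_0)(x+N)\big]-\lambda x^2,\\ i_1(x)&=E\big[(\eta\log f-\log f_1)(x+N)\big]-\lambda x^2.\end{aligned}$$
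Differentiate the Lagrangian along $(1-\theta)\mu_s+\theta\delta_x$ at $\theta=0$. This is legitimate because the logarithms of the densities are $O(1+y^2)$, uniformly for $\theta\le1/2$. The result is
$$i_s(x)\le a_s:=\int i_s\,d\mu_s\quad\text{for all }x,\qquad i_s=a_s\ \text{ on }\operatorname{supp}\mu_s. \tag{17}$$

Each $i_s$ is real-analytic. If $\operatorname{supp}\mu_s$ has a finite accumulation point, then $i_s$ is constant. Gaussian convolution is injective on continuous functions of polynomial growth. So an accumulation point for $s=0$ or $s=1$, respectively, implies
$$\eta\log f(y)-\eta\log f_0(y)=\lambda y^2+\text{const}, \tag{18}$$
$$\eta\log f(y)-\log f_1(y)=\lambda y^2+\text{const}. \tag{19}$$

### B. Proof of Part (a)

Write $f_s=\phi M_s$, where
$$M_s(y)=\int e^{xy}\,d\nu_s(x),\qquad d\nu_s=\Pr(S=s)\,e^{-x^2/2}d\mu_s.$$
Put $M=M_0+M_1$ and $\nu=\nu_0+\nu_1$. The functions $M_0,M_1,M$ are entire and are bounded in modulus by $e^{(\operatorname{Re}y)^2/2}$.

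If (19) holds, differentiation and analytic continuation give
$$\frac{M_1'}{M_1}=\eta\frac{M'}M+(\bar\eta-2\lambda)y \tag{20}$$
as meromorphic functions. Comparing residues, the orders of vanishing satisfy
$$\operatorname{ord}_yM_1=\eta\operatorname{ord}_yM\qquad\text{for all }y\in\mathbb C. \tag{21}$$

*1) The decoy.* Suppose that $\operatorname{supp}\mu_0$ has an accumulation point. By (18), $M=M_0e^{a+by^2}$ for some real $a$ and $b=\lambda/\eta>0$. Uniqueness of Laplace transforms gives $\nu=e^a\,\nu_0*\mathcal N(0,2b)$. Hence $\nu$, and therefore $\mu_1$, is absolutely continuous. The support of $\mu_1$ then has an accumulation point, so (21) holds.

However, $M_1=M(1-e^{-a-by^2})$. At a complex zero of the second factor, $M_1$ vanishes to a higher order than $M$. This contradicts (21).

*2) The information-bearing signal.* Suppose that $\operatorname{supp}\mu_1$ has an accumulation point, so that (20) and (21) hold. Integrate (20) off the zeros, take real parts, and extend by continuity. This gives
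$$|M_1(it)|=\text{const}\cdot|M(it)|^\eta\,e^{-(\bar\eta-2\lambda)t^2/2},\qquad t\in\mathbb R.$$
By (16), the Fourier transform of $\nu_1$ is integrable, so $\nu_1$ is absolutely continuous. The Riemann–Lebesgue lemma gives $M_1(y+it)\to0$ as $t\to\infty$, for each $y\in\mathbb C$.

By step 1, $\nu_0$ is carried by countably many atoms. Dirichlet's simultaneous approximation theorem and a diagonal argument give $t_j\to\infty$ with $e^{it_jx}\to1$ at every atom $x$. Dominated convergence now yields
$$M(y+it_j)\to M_0(y). \tag{22}$$
The functions are locally uniformly bounded, so the convergence is locally uniform.

Suppose that $M$ has a zero. Choose one, $y_0$, of least multiplicity $r$. By (21), $M_0=M-M_1$ vanishes at $y_0$ to order exactly $\eta r$, and $0<\eta r<r$. By (22) and Hurwitz's theorem, for large $j$ the function $M$ has exactly $\eta r$ zeros, counted with multiplicity, in a small disc about $y_0+it_j$. This contradicts the minimality of $r$.

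Hence $M$ has no zeros. It has order at most two, so Hadamard's theorem makes it the exponential of a polynomial of degree at most two. Then $\nu$ is a multiple of a Gaussian law or of a point mass. But $\nu$ has both an atom and a nonzero absolutely continuous part, a contradiction. ∎

### C. Proof of Part (b)

Using $f\ge f_1$ in (17), first for $s=1$ and then for $s=0$, gives
$$-E\log f_1(x+N)\le\frac{\lambda x^2}{\bar\eta}+O(1),\qquad -E\log f_0(x+N)\le\frac{\lambda x^2}{\eta\bar\eta}+O(1).$$
If $\mu_s$ has bounded support, then $-\log f_s(y)=y^2/2+O(1+|y|)$. For $s=1$ this forces $2\lambda\ge\bar\eta$, contrary to (16). For $s=0$ it forces $2\lambda\ge\eta\bar\eta$, and then (16) gives $P\le p/\gamma$. ∎

### D. Proof of Part (c)

Averaging $\mu$ with its reflection gives another maximizer. It suffices to prove the claim for this symmetric one. Below, $c$ denotes constants independent of small $P$.

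We have $C(P)\le H(S)+\bar\eta P/2$. A Gaussian on-state input with silent outages attains this up to $O(P^2)$, since for that input $I(S;W)=O(P^2)$. By concavity, $\lambda\to\bar\eta/2\ge1/4$ as $P\to0$. We may thus assume $\lambda>1/5$.

Since $f_s\le f\le1$, we have $a_s\ge i_s(0)\ge0$. For $x\in\operatorname{supp}\mu_s$, (17) therefore gives $E\log f_s(x+N)\le-x^2/5$. On the other hand,
$$f_s(x+N)\ge\Pr(S=s)\,\mu_s([x-1,x+1])\,\phi(|N|+1).$$
It follows that $\mu_s([x-1,x+1])\le ce^{-x^2/5}$ at each support point. Summing over unit intervals gives $Ee^{X^2/6}\le c$. Consequently, for real $y$,
$$M(y)\le c\max_xe^{xy-2x^2/3}=ce^{3y^2/8}.$$

By symmetry, $M_0(y)\ge M_0(0)\ge\bar p/2$ for small $P$. Since $\eta\le1/2$, we obtain $i_0(x)\le(\frac3{16}-\frac15)x^2+c$. All maximizers of $i_0$ therefore lie in an interval $[-r,r]$ independent of $P$.

As $P\to0$, the ratio $M/M_0$ tends to $1/\bar p$ locally uniformly. By dominated convergence,
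$$i_0''(x)+2\lambda=\eta E\Big[(N^2-1)\log\frac{M}{M_0}(x+N)\Big]\to0$$
uniformly on $[-r,r]$. For small $P$, then, $i_0$ is even and strictly concave on this interval. Its only maximizer is zero, and (17) gives $\mu_0=\delta_0$. ∎

## VI. General Fading

This section proves Theorem 4. Let $Z^\circ$ be the eavesdropper's observation with $B$ conditioned to be nonzero. Then
$$I(U;Z|V)=\eta I(U;Z^\circ|V),\qquad H(S|Z)=\bar\eta H(S)+\eta H(S|Z^\circ).$$
For $\ell\ge1$, let $G(\ell)$ be the supremum of $I(U;Y^\circ)-\eta I(U;Z^\circ)$ over $U\to X\to(Y^\circ,Z^\circ)$ with $X\in[-\ell/2,\ell/2]^d$. It is finite. Translating the cube does not change it, since each receiver knows its own gain. Put
$$b(\ell)=p\Big[G(\ell)-\bar\eta d\log\ell+\frac{\bar\eta d}2\log2\pi e\Big].$$
We show that this same term appears in both capacities.

### A. Converse

Take an admissible input. Let $T=X+\ell\,\Xi$, where $\Xi$ is independent and uniform on $[-\frac12,\frac12]^d$. From $Z^\circ$ one can compute $X+N_e/B$. Hence, for any law of $X$,
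$$I(X;T|Z^\circ)=h(T|Z^\circ)-d\log\ell\le h\big(\Xi-N_e/(B\ell)\,\big|\,B\big)=:\epsilon(\ell). \tag{23}$$
For fixed $B\ne0$, the last entropy lies between $0$ and $\frac d2\log[2\pi e(1+B^{-2})]$. It tends to $h(\Xi)=0$ as $\ell\to\infty$, because entropy is upper semicontinuous under $L^2$ convergence. Dominated convergence gives $\epsilon(\ell)\to0$.

For $X\sim\mu_1$ and any $(U,V)$ in the definition of $F$, the chain rule and (23) give
$$\begin{aligned}I(U;Y^\circ|V)&\le I(U;T|V)+I(U;Y^\circ|T,V),\\ I(U;Z^\circ|V)&\ge I(U;T|V)+I(U;Z^\circ|T,V)-\epsilon(\ell).\end{aligned}$$
Given $(T,V)$, the input lies in a cube of side $\ell$. Also $I(U;T|V)\le I(X;T)$. Therefore
$$F(\mu_1)\le\bar\eta\,[h(T|S=1)-d\log\ell]+G(\ell)+\epsilon(\ell).$$
Likewise, (23) gives $H(S|Z^\circ)\le H(S|T)+\epsilon(\ell)$.

The vector $T$ has bounded conditional densities and satisfies $E|T|^2\le d(P+\ell^2)$. Substitute into Lemma 1. Use Lemma 2 for the private state and the Gaussian entropy bound for the public state. This gives
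$$\max\{C(P)-\Gamma,\;C_{\rm pub}(P)\}\le\Lambda(P+\ell^2)+b(\ell)+2\epsilon(\ell). \tag{24}$$

### B. Achievability

*1) Input construction.* Choose $(U',X')$ within $1/\ell$ of the supremum $G(\ell)$. Let $\ell'=\ell+\sqrt\ell$ and, for large $P$, let $Q=(\sqrt P-\ell')^2$. Draw $(S,X_Q^\star)$ independently of $(U',X')$. Round $X_Q^\star$ to the nearest point $\hat X$ of $\ell'\mathbb Z^d$ and send
$$X=\hat X+X'.$$
This input is admissible, since $|X-X_Q^\star|\le\ell'\sqrt d$. Take $U=(\hat X,U')$ in on blocks and $U$ constant in off blocks.

*2) Decoding the coarse point.* The receiver rounds $X+N_r/A$ to the lattice. Let $J\in\mathbb Z^d$ be its error in lattice units. A coordinate $J_i$ can be nonzero only if $|N_{r,i}/A|\ge\sqrt\ell/2$. It follows that
$$|J_i|\le\frac{3|N_{r,i}|}{|A|\sqrt\ell}.$$
The largest entropy of an integer variable with mean absolute value at most $t$ is bounded by $2+\log(1+t)$ and tends to zero with $t$. By dominated convergence,
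$$H(\hat X|Y^\circ,S=1)\le H(J|A)\le\epsilon'(\ell),$$
where $\epsilon'(\ell)\to0$ and $\epsilon'$ does not depend on $P$.

*3) Key rate.* With all terms conditioned on $S=1$, the chain rule gives
$$I(U;Y^\circ)-\eta I(U;Z^\circ)\ge\bar\eta H(\hat X)-\epsilon'(\ell)+G(\ell)-1/\ell.$$
Under the same conditioning, $H(\hat X)\ge h(X^\star_Q)-d\log\ell'$. Moreover, $S\to X_Q^\star\to Z^\circ$ is a Markov chain, so $H(S|Z^\circ)\ge H(S|X_Q^\star)$.

The rate (2) is therefore at least $\Phi(S,X_Q^\star)+b(\ell)-\delta(\ell)$, where
$$\delta(\ell)=\epsilon'(\ell)+1/\ell+d\log(\ell'/\ell)\to0.$$
By Lemma 2, $\Phi(S,X_Q^\star)=\Lambda(Q)+\Gamma$. For the public state, repeat the construction with $X_Q^\star$ replaced by $\mathcal N(0,(Q/p)I)$ in on blocks and by zero in off blocks. Together the two constructions give
$$\min\{C(P)-\Gamma,\;C_{\rm pub}(P)\}\ge\Lambda(Q)+b(\ell)-\delta(\ell). \tag{25}$$

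For fixed $\ell$, the difference $\Lambda(P+\ell^2)-\Lambda(Q)$ vanishes as $P\to\infty$. Hence (24) and (25) imply
$$\limsup_{P\to\infty}|C(P)-C_{\rm pub}(P)-\Gamma|\le2\epsilon(\ell)+\delta(\ell).$$
Letting $\ell\to\infty$ completes the proof. ∎

## VII. Conclusions

We have studied how a sender should disguise its outages when the outage pattern is itself a source of key. For the on–off channel, the capacity is determined to within $O(1/P)$ for all parameters, and to within an exponentially small term when $p>p_c$. The limiting optimal input is explicit and undergoes a condensation transition on long blocks. On the scalar channel, the optimal inputs at finite power are discrete. The high-SNR value of a private state depends only on $p$, $\eta$ and $d$ throughout the fading class of Section II-C.

We have not located the mass points of the optimal scalar inputs or found the exact power at which decoys first appear. Discreteness of the input amplitudes for $d>1$ also remains open, as does the design of decoys for outage processes with memory.
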